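# On Using Sublinear Solvers in Retrospective Approximation: A Sharp Threshold for the Canonical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retrospective approximation (RA) passes a stochastic root-finding or simulation-optimization problem to a deterministic solver. Pasupathy (2010) showed that work times squared error can be kept bounded in probability when the solver converges at least linearly. We determine how slow the solver may be. We consider a box in $\mathbb R^q$ and unbiased replications with common random numbers. The noise (for optimization, its gradient) has bounded variance and mean squared increments $O(\|x-x'\|^\beta)$, where $0<\beta\le2$. The solver tolerates small evaluation errors and halves an error of order $\epsilon$ using $O(\epsilon^{-p})$ nearby evaluations. Standard RA then spends order $\epsilon^{-2-p}$ simulation calls. We show that RA with one sample size per spatial resolution attains root mean squared error $O(\epsilon)$ with order $\epsilon^{-2}+\epsilon^{-p}+\epsilon^{-\gamma}\log(1/\epsilon)$ calls, for an explicit $\gamma<2+p$. No algorithm has a better worst-case order. Hence the canonical rate is attainable uniformly under these assumptions exactly when $p\le2$ and $\gamma<2$.

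*Subject classifications:* simulation: efficiency; programming: stochastic; analysis of algorithms.

## 1. Introduction and Motivation

In the stochastic root-finding problem (SRFP) and the simulation-optimization problem (SOP), one seeks a zero or a minimizer $x^*$ of a function that can only be estimated by simulation. Retrospective approximation (Chen and Schmeiser 2001) lets the user bring a deterministic solver to such problems. Its $k$th iteration fixes a sample size $m_k$ and runs the solver on the resulting sample-path function, from the previous solution $X_{k-1}$, until a tolerance $\epsilon_k$ is met. If the solver visits $N_j$ points in iteration $j$, the work through iteration $k$ is $W_k=\sum_{j\le k}N_jm_j$.

The main theorem of Pasupathy (2010, Theorem 5) gives conditions on $\{m_k\}$ and $\{\epsilon_k\}$ under which RA attains the *canonical rate*
$$W_k\|X_k-x^*\|^2=O_p(1).$$
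It applies to solvers that converge linearly or faster, and Table 1 of that paper recommends no schedule for a sublinear solver. The obstacle is the product $N_km_k$. A solver whose error after $n$ evaluations is of order $n^{-1/p}$ needs order $\epsilon^{-p}$ evaluations to halve an error of size $\epsilon$. Each costs order $\epsilon^{-2}$ calls, for a total of order $\epsilon^{-2-p}$.

Sublinear solvers include subgradient methods and global searches, and on some problem classes no faster solver exists (§7). This raises two questions.

- Can sample sizes be chosen so that a sublinear solver still yields the canonical rate?
- How slow may the solver be, and what is the best rate when it is slower?

### 1.1. Contributions

We answer both questions under two assumptions, stated in §4. The first bounds the noise and its increments through an exponent $\beta\in(0,2]$. The second describes a solver that works near its starting point, tolerates small errors, and has cost exponent $p>0$. Put $s=1$ for SRFPs and $s=2$ for SOPs, and define
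$$\nu=\beta+2(s-1),\qquad \gamma=2-\beta+p\Big(1-\frac{\nu}{q}\Big).\tag{1}$$

1. We give an RA algorithm with mean squared error $O(\epsilon^2)$ and work $O(\epsilon^{-2}+\epsilon^{-p}+\epsilon^{-\gamma}\log(1/\epsilon))$. It requires no convexity, monotonicity, or differentiability of the underlying function, and the sample-path problems need not have solutions.
2. We prove a worst-case lower bound of the same order, including the logarithm, for all algorithms.
3. We deduce that the canonical rate is uniformly attainable if and only if $p\le2$ and $\gamma<2$. It then holds in expectation and at every budget. For $\beta=2$, the solver may converge as slowly as $n^{-1/2}$.
4. On a class defined by growth conditions alone, we show that if $p>2$ or $\gamma>2$, every algorithm misses the canonical rate on some fixed problem.

Our hypotheses and those of Pasupathy (2010) are not nested. We drop linear convergence and the central limit theorem for sample-path solutions. In exchange, we restrict the increments of the noise and ask the solver to tolerate errors.

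### 1.2. Organization

Section 2 states the problems, §3 reviews earlier work, and §4 gives the assumptions. The algorithm and main results are in §5. Section 6 examines the solver assumption and the measure of work, §7 treats an example, and §8 concludes. Two proofs are deferred to the appendix.

## 2. Problem Statements and Notation

We use the following notation: (i) $\mathfrak D=[0,1]^q$, with center $o$; (ii) $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ the Euclidean norm; (iii) $e_1$ is the first coordinate vector; (iv) the radius of a cube is half its side; (v) $c$ and $C$ are positive constants that may change between occurrences and depend only on $q$, $s$, and the constants in the assumptions; (vi) $a\asymp b$ means $cb\le a\le Cb$.

The SRFP ($s=1$) is the following.

*Given:* Independent replications $Y_1,Y_2,\dots$ of a random function $Y:\mathfrak D\to\mathbb R^q$ with mean $g$.

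*Find:* The zero $x^*$ of $g$, assumed to exist and be unique.

The SOP ($s=2$) is the following.

*Given:* Independent replications of a random function $Y:\mathfrak D\to\mathbb R$ with mean $g$.

*Find:* The minimizer $x^*$ of $g$ over $\mathfrak D$, assumed to exist and be unique.

A *call* selects a pair $(i,x)$ and returns $Y_i(x)$. Calls with the same $i$ thus use common random numbers. An *algorithm with budget $W$* makes at most $W$ calls, adaptively and possibly at random, and returns a point. All maps are assumed measurable.

We write $\xi=Y-g$ for the noise. The *merit function* is $\phi=\|g\|$ for SRFPs and $\phi=g-g(x^*)$ for SOPs.

## 3. Abbreviated Literature Review

Three successors of Pasupathy (2010) are closest to our question. Royset and Szechtman (2013) divide a budget between sample size and solver iterations in sample-average approximation. For a solver with error $n^{-1/p}$, their best rate for the optimal value is $W^{-1/(2+p)}$. Pasupathy et al. (2018) study sampling within general recursions, and the efficient combinations they identify involve linear or superlinear recursions. Newton et al. (2021) bound the work of RA with linear and sublinear solvers on smooth problems. In all three, each solver step uses the full current sample, so the two costs multiply.

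Particular recursions avoid this product on structured problems. Stochastic approximation does so under monotonicity-type conditions (Polyak and Juditsky 1992). Variance-reduced methods combine an accurate estimate at one point with cheap estimates of differences (Johnson and Zhang 2013, Frostig et al. 2015, Fang et al. 2018). Recent work treats smooth strongly convex problems (Jiang and Pananjady 2026) and monotone equations (Lee and Kim 2026, Yoon and Loizou 2026). Ha et al. (2025) relate the complexity of trust-region methods to sample-path regularity under common random numbers. These results concern specific algorithms, whereas our solver is a black box.

Several of our tools are borrowed. The estimator in §5.1 is the multilevel method for parametric integration of Heinrich (1998) and Heinrich and Sindambiwe (1999); see also Giles (2008). We combine it with the median of means (Nemirovsky and Yudin 1983). The logarithm in our lower bound comes from the cost of computing a parity from noisy bits (Feige et al. 1994), of which we prove the Gaussian version we need. The nested bumps used for §7 follow lower bounds for bandits in metric spaces (Kleinberg et al. 2008). To our knowledge, the resulting work bound for a general solver, its optimality, and the threshold are new.

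## 4. Conditions on the Simulation and the Solver

For SRFPs let $\Xi=\xi$. For SOPs suppose that $x\mapsto\xi(x)$ is continuously differentiable as a map into $L^2$, and let $\Xi=\nabla\xi$. This gradient is never observed.

**ASSUMPTION 1.** *There are $\sigma>0$ and $\beta\in(0,2]$ such that, for all $x,x'\in\mathfrak D$,*
$$\mathrm E\|\Xi(x)\|^2\le\sigma^2,\qquad \mathrm E\|\Xi(x)-\Xi(x')\|^2\le\sigma^2\|x-x'\|^\beta .$$

A solver receives a starting point $x_0\in\mathfrak D$ and a tolerance $\epsilon\in(0,1/2]$. It adaptively requests values of $G$, where $G=g$ for SRFPs and $G=g-g(x_0)$ for SOPs.

**ASSUMPTION 2.** *A deterministic solver is available, with constants $p,\kappa>0$, $B\ge1$, and $\rho\ge2$, such that:*

(i) *it makes at most $B\epsilon^{-p}$ requests, and its requests and output lie in the box $S=\{x\in\mathfrak D:\|x-x_0\|\le\rho\epsilon\}$;*

(ii) *if $\|x_0-x^*\|\le2\epsilon$ and every answer is within $\kappa\epsilon^s$ of the requested value, its output is within $\epsilon$ of $x^*$.*

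It suffices to verify (i) under the hypotheses of (ii), since we can stop the solver and return $x_0$ whenever it would violate (i). Linear convergence corresponds to a bounded number of requests, and then every $p>0$ is admissible.

A basic example is the class of problems with
$$\mu\|x-x^*\|^s\le\phi(x)\le L\|x-x^*\|^\alpha\quad\text{on }\mathfrak D,\qquad 0<\alpha\le s.\tag{2}$$
Take $\rho=2$ and $\kappa=\mu/4$. Request values on a net of $S$ with covering radius $(\mu\epsilon^s/(2L))^{1/\alpha}$, and return the point with the smallest answer (the smallest norm, for SRFPs). Its merit is at most $\mu\epsilon^s/2+2\kappa\epsilon^s=\mu\epsilon^s$. This *grid search* therefore satisfies Assumption 2 with
$$p=q(s/\alpha-1)\tag{3}$$
when $\alpha<s$, and with a bounded number of requests when $\alpha=s$. The latter case includes every continuously differentiable SRFP whose Jacobian is nonsingular at its unique zero.

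### 4.1. SRFP Context

Square-integrable sample paths with a square-integrable Lipschitz constant give $\beta=2$. Sample paths such as $\mathbf 1\{D\le x\}-1/2$, where $D$ has a bounded density, give $\beta=1$.

For a second example of a solver, suppose that $(x-x^*)^Tg(x)\ge\mu\|x-x^*\|_2^2$ and $\|g(x)\|\le L\|x-x^*\|^\alpha$, with $0\le\alpha<1$. Take $\rho=2$ and $\kappa=\mu/(2\sqrt q)$. The answers then have Euclidean error at most $\mu\epsilon/2$ and Euclidean norm at most $\Gamma=C\epsilon^\alpha$, where we take $C\ge\mu$. At each step, subtract $\tau=\mu\epsilon^2/(4\Gamma^2)$ times the answer and project onto $S$. The Euclidean errors satisfy
$$r_{t+1}^2\le r_t^2-2\tau\mu r_t^2+\tau\mu\epsilon r_t+\tau^2\Gamma^2\le(1-\tau\mu)r_t^2+\tau\mu\epsilon^2/2 .$$
So $O(1/\tau)$ steps suffice, and $p=2(1-\alpha)$. The subgradient method is the case $\alpha=0$, $p=2$.

### 4.2. SOP Context

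Sample paths whose gradients are square integrable and have a square-integrable Lipschitz constant give $\beta=2$. Kinked sample paths such as $(D-x)^+$, where $D$ has a bounded density and finite variance, give $\beta=1$.

The following lemma lets us treat both contexts together.

**LEMMA 1.** *Let Assumption 1 hold. Let $Q\subset\mathfrak D$ be a box with sides at most $d$, and let $I_Q$ denote multilinear interpolation at its vertices. Then $\mathrm E\|\xi(x)-I_Q\xi(x)\|^2\le q^2\sigma^2d^\nu$ for all $x\in Q$.*

**PROOF.** We have $I_Q\xi(x)=\sum_za_z\xi(z)$, where $z$ ranges over the vertices, $a_z\ge0$, $\sum a_z=1$, and $\sum a_zz=x$. For SRFPs, apply Minkowski's inequality to $\sum a_z(\xi(z)-\xi(x))$. For SOPs, apply it to
$$I_Q\xi(x)-\xi(x)=\sum_za_z\int_0^1\big(\Xi(x+t(z-x))-\Xi(x)\big)^T(z-x)\,dt,$$
in which each integrand has $L^2$ norm at most $q\sigma d^{1+\beta/2}$. □

## 5. Choosing Sample Sizes and Error Tolerances

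Two conditions govern the canonical rate.

**S.1.** $p\le2$.

**S.2.** $\gamma<2$, or equivalently $p(1-\nu/q)<\beta$.

Condition S.1 says that one call per request costs no more than one accurate estimate of $g$. To interpret S.2, spread $\epsilon^{-p}$ requests evenly over $S$. Neighbors are then about $h=\epsilon^{1+p/q}$ apart, and the noise that cannot be interpolated from neighbors has variance of order $h^\nu$. Reducing it to the accuracy $\epsilon^s$ at every request takes $\epsilon^{-p}h^\nu\epsilon^{-2s}=\epsilon^{-\gamma}$ calls.

For $0<\epsilon\le1/2$, define
$$\Lambda(\epsilon)=\begin{cases}\epsilon^{-\max(2,p)},&\gamma<\max(2,p),\\ \epsilon^{-\gamma}\log_2(1/\epsilon),&\gamma\ge\max(2,p).\end{cases}$$
Then $\epsilon^2\Lambda(\epsilon)$ is nonincreasing in $\epsilon$, and
$$\Lambda(\epsilon)\asymp\epsilon^{-2}+\epsilon^{-p}+\epsilon^{-\gamma}\log(1/\epsilon).\tag{4}$$
We show that $\Lambda$ is the optimal worst-case order of work.

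### 5.1. One Sample Size for Each Resolution

Divide $S$ into $2^{jq}$ congruent boxes by halving each side $j$ times. Let $V_j$ be the set of their vertices, and let $I_j$ be piecewise multilinear interpolation on $V_j$. Because $I_jI_{j-1}=I_{j-1}$ and interpolation reproduces constants,
$$G(x)=I_0G(x)+\sum_{j=1}^JI_j(g-I_{j-1}g)(x)+(g-I_Jg)(x).\tag{5}$$
The right-hand side is determined by the following *terms*:

- level $0$: the values $G(z)$, $z\in V_0$;
- level $j$, for $1\le j\le J$: the values $(g-I_{j-1}g)(z)$, $z\in V_j$;
- level $J+1$: the value $(g-I_Jg)(x)$ at each requested point $x$.

Each term is a linear combination of at most $2^q+1$ values of $g$. Replacing $g$ by one replication gives an unbiased observation of it. The *$(m,b)$-estimate* of a term is the coordinatewise median of $b$ averages, each of $\lfloor m/b\rfloor$ observations, all from fresh replications.

**Algorithm.** Take a budget $W$, a number of iterations $K\ge1$, and any $X_0\in\mathfrak D$. For $k=1,\dots,K$, do the following.

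1. Set $x_0=X_{k-1}$, $\epsilon=\epsilon_k=2^{-k}$, $M=2^{k-K-1}W$, and $J=\lceil q^{-1}\log_2(B\epsilon^{-p})\rceil$. For $0\le j\le J+1$, set
$$w_j=\frac14\Big(\frac1{(j+1)^2}+\frac1{(J+2-j)^2}\Big),\quad m_j=\Big\lfloor\frac{w_jM}{2^{(j+2)q+1}}\Big\rfloor,\quad b_j=\min\{m_j,6(j+1)\}.\tag{6}$$
If some $m_j$ is zero, set $X_k=X_{k-1}$ and skip Steps 2 and 3.
2. For $0\le j\le J$, compute the $(m_j,b_j)$-estimate of every level-$j$ term.
3. Run the solver with input $(x_0,\epsilon)$. At each request, compute the $(m_{J+1},b_{J+1})$-estimate of its level-$(J+1)$ term, and answer with (5), using estimates in place of terms. Let $X_k$ be the output.

Level $j$ has at most $2^{(j+1)q}$ terms, an observation costs at most $2^{q+1}$ calls, and $\sum_jw_j<1$. An iteration therefore uses at most $M$ calls, and the algorithm at most $W$.

Say that an iteration *fails* if it is skipped or if some answer is in error by more than $\kappa\epsilon^s$.

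**LEMMA 2.** *Let Assumptions 1 and 2 hold. If $M\ge A\Lambda(\epsilon)$ for some $A>0$, then the iteration fails with probability at most $CA^{-3}$, whatever its starting point.*

**PROOF.** See the appendix. □

**THEOREM 1.** *Let Assumptions 1 and 2 hold. If $W\ge\Lambda(2^{-K})$, then $\mathrm E\|X_K-x^*\|^2\le C4^{-K}$.*

**PROOF.** Since $\epsilon^2\Lambda(\epsilon)$ is nonincreasing, $\Lambda(\epsilon_k)\le4^{k-K}W$. Lemma 2 applies to iteration $k$ with $A=2^{K-k-1}$, so that iteration fails with probability at most $C8^{k-K}$.

Put $\epsilon_0=1$, so that $\|X_0-x^*\|\le\epsilon_0$. By Assumption 2(ii) and induction, $\|X_k-x^*\|\le\epsilon_k$ as long as no iteration has failed. If the first failure occurs at iteration $k$, Assumption 2(i) gives
$$\|X_K-x^*\|\le\epsilon_{k-1}+\rho\sum_{i\ge k}\epsilon_i\le(1+\rho)\epsilon_{k-1}.$$
Hence
$$\mathrm E\|X_K-x^*\|^2\le4^{-K}+C\sum_{k=1}^K4^{-k}8^{k-K}\le C4^{-K}.\qquad\square$$

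### 5.2. A Matching Lower Bound

Fix a smooth function $\psi:\mathbb R^q\to[0,1]$ that equals one on $[-1/2,1/2]^q$ and vanishes outside $(-1,1)^q$. For a cube $Q$ with center $x_Q$ and radius $h$, let $\psi_Q(x)=\psi((x-x_Q)/h)$. Given nonoverlapping cubes of radius $h$, which we call *cells*, and independent standard normal variables $\zeta_Q$, put
$$\xi_h=h^{\nu/2}\sum_Q\zeta_Q\psi_Q .$$
Let $\Xi_h$ be $\xi_h$ for SRFPs and $\nabla\xi_h$ for SOPs. At most one cell contributes at each point, so
$$\mathrm E\|\Xi_h(x)\|^2\le Ch^\beta,\qquad \mathrm E\|\Xi_h(x)-\Xi_h(x')\|^2\le Ch^\beta\min\Big\{1,\frac{\|x-x'\|^2}{h^2}\Big\}.\tag{7}$$
The last bound is at most $C\|x-x'\|^\beta$.

**THEOREM 2.** *Fix $s\in\{1,2\}$, $q\ge1$, $\beta\in(0,2]$, and $p>0$. There are constants $\sigma,\kappa,B,\rho,c$ with the following property. For every sufficiently small $\epsilon$, there is a family of problems, with one solver common to the family, such that:*

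(i) *every member satisfies Assumptions 1 and 2 with these constants, has continuous $g$, and satisfies $\phi(x)\ge\frac12\|x-x^*\|^s$;*

(ii) *every algorithm with budget $W\le c\Lambda(\epsilon)$, even one designed for this family, returns a point $X$ with $\Pr\{\|X-x^*\|>\epsilon\}\ge1/3$ on some member.*

**PROOF.** We construct one family for the first term of (4) and another for the remaining two. The family with the larger bound proves the theorem.

*Step 1: The first term.* Let $\theta=o\pm2\epsilon e_1$, and let $\zeta$ be standard normal. Take $Y(x)=x-\theta-\zeta e_1$ for SRFPs and $Y(x)=\frac12\|x\|_2^2-(\theta+\zeta e_1)^Tx$ for SOPs. Then $x^*=\theta$, Assumption 1 holds, and grid search applies with $\alpha=s$.

A replication reveals only $\theta_1+\zeta$. By Pinsker's inequality, the two laws of $W$ replications are within total variation distance $2\epsilon\sqrt W$. If $W\le\epsilon^{-2}/36$, every test between them errs with probability at least $1/3$ under one of them. An output within $\epsilon$ of $x^*$ identifies $\theta$, so (ii) holds for these budgets.

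*Step 2: The second family.* Let $n=\lceil\epsilon^{-p/q}\rceil$, $N=n^q$, and $h=\epsilon/n$. Use the coordinate $z=(x-o)/\epsilon$, and divide the cube $\|z\|\le1$ into $N$ cells, each of radius $h$ in the $x$ coordinate.

A member of the family is specified by signs $\chi_Q\in\{-1,1\}$, a shift $u\in[-1,1]^q$, and a width $\lambda\in(0,1]$. Put
$$\chi=\prod_Q\chi_Q,\qquad z_\pm=u\pm4e_1,\qquad z^*=u+4\chi e_1,\qquad \Delta(z)=\min_\pm\|z-z_\pm\|,$$
$$f=\Delta(z)^s+100\min\{1,\|z-z^*\|/\lambda\}+\sum_Q\chi_Q\psi_Q .\tag{8}$$
There are thus two candidate solutions $z_\pm$. Only the parity $\chi$ and a narrow well at $z^*$ distinguish them.

Let $\Theta$ be a centered Gaussian field with covariance $\exp(-\|x-x'\|_2^2)$, independent of $\xi_h$. It is smooth, and its covariance matrix at any finite set of distinct points is nonsingular. Take $Y=\epsilon^sf+\Theta+\xi_h$, multiplied by $e_1$ for SRFPs. Assumption 1 follows from (7).

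Write $r=\|z-z^*\|$. Then
$$f=r^s+100\min\{1,r/\lambda\}\qquad\text{for }r\le2.\tag{9}$$
For $r>2$ we have $f\ge\Delta^s+99\ge r^s/2$, because $r\le\Delta+8$. So $x^*=o+\epsilon z^*$, and the growth bound in (i) holds.

*Step 3: The solver.* Take $\rho=50$ and $\kappa=1/100$. Write the solver's tolerance as $a\epsilon$, and assume the hypotheses of Assumption 2(ii). After scaling, the answers give $f$, up to a common additive constant, with error at most $\kappa a^s$.

If $a\ge5$, return $o$. This is accurate enough because $\|z^*\|\le5$.

If $1/4<a<5$, the box $S$ contains the cube $\|z\|\le5$. Request the center and one corner of every cell. Since $\Delta^s$ is $12$-Lipschitz on $\|z\|\le1$, the difference of the two answers is within $12/n+1/2<1$ of $\chi_Q$ for small $\epsilon$. The solver thus learns $\chi$. Let $U$ be the cube of radius one about $4\chi e_1$.

If $a\le1/4$, let $U$ be the cube of radius $2a$ about the starting point.

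In the last two cases, $U$ contains $z^*$ and lies in the region where (9) holds. Request an $(a/4)$-net of $U$ with at most $17^q$ points, and return the point with the smallest answer. The second summand in (9) is nondecreasing in $r$. The returned point therefore satisfies $r^s\le(a/4)^s+2\kappa a^s\le a^s$, as required.

The number of requests is zero for $a\ge5$ and at most $2N+17^q\le B(a\epsilon)^{-p}$ otherwise, for a suitable $B$. The solver does not depend on the signs, $u$, or $\lambda$. This proves (i).

*Step 4: The well is unlikely to be found.* Fix an algorithm. Draw the signs and $u$ independently and uniformly. Consider the *auxiliary experiment* in which the minimum in the second summand of (8) is replaced by one.

We may assume that the algorithm makes exactly $\lfloor W\rfloor$ calls and never repeats one. Condition on its private randomness, the signs, and all the variables $\zeta_Q$. Given $u$ and the earlier answers, each answer (its first coordinate, for SRFPs) is a nondegenerate normal variable, because of $\Theta$. So the vector of answers has a Lebesgue density for each $u$.

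For a fixed vector of answers, only finitely many values of $u$ put $z_+$ or $z_-$ at a called point. By Fubini's theorem, the algorithm almost surely calls neither point. We can therefore fix $\lambda$ so small that, with probability at least $14/15$, no call is within $\lambda$ of $z_\pm$. On that event the real and auxiliary experiments coincide.

An output within $\epsilon$ of $x^*$ reveals $\chi$ through the sign of its first $z$ coordinate. It now suffices to show that $\chi$ cannot be guessed with probability above $3/5$ in the auxiliary experiment, since $3/5+1/15=2/3$.

*Step 5: The parity is hard to guess.* Reveal $u$ and all replications of $\Theta$. A call in cell $Q$ then gives at most one new observation with law $\mathcal N(\chi_Q,v)$, where
$$v=h^\nu\epsilon^{-2s}\asymp\epsilon^{p-\gamma}.$$
We may generate each cell's observations in advance and disclose them in order. Given everything disclosed, the likelihood factors over cells. The signs are therefore conditionally independent, with means $\tanh(T_Q/v)$, where $T_Q$ is the sum of the observations disclosed in $Q$. Since $\tanh y\le1-e^{-2y}$ for $y\ge0$,
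$$\big|\mathrm E[\chi\mid\text{data}]\big|\le\exp\Big(-\sum_Qe^{-2|T_Q|/v}\Big).\tag{10}$$

Let $t=\lfloor v\ln N/8\rfloor$. Call a cell *quiet* if the first $t$ partial sums of its centered observations all have absolute value at most $v\ln N/8$. By Kolmogorov's inequality, a cell is not quiet with probability at most $8/\ln N$. By Markov's inequality, at least $3N/4$ cells are quiet, except with probability at most $32/\ln N$.

Suppose that $W\le N(t+1)/2$. Then at least $N/2$ cells receive at most $t$ observations. Outside the exceptional event, at least $N/4$ of these are quiet, and each of those has $|T_Q|\le v\ln N/4$. The right-hand side of (10) is then at most $e^{-\sqrt N/4}$. So the probability of guessing $\chi$ is at most
$$\tfrac12+\tfrac12e^{-\sqrt N/4}+16/\ln N,$$
which is below $3/5$ for small $\epsilon$. Finally,
$$N(t+1)/2\ge\tfrac12N\max\{1,v\ln N/8\}\ge c\big(\epsilon^{-p}+\epsilon^{-\gamma}\log(1/\epsilon)\big).$$
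For such budgets the average error probability is at least $1/3$, so some member satisfies (ii). □

### 5.3. A Specific Recommendation

The two theorems give the threshold.

**THEOREM 3.** (i) *Let Assumptions 1 and 2 and conditions S.1 and S.2 hold. For every $W\ge4$, the algorithm with $K=\lfloor\log_4W\rfloor$ satisfies*
$$\mathrm E\big[W\|X_K-x^*\|^2\big]\le C.$$

(ii) *Suppose that S.1 or S.2 fails, and fix the constants of Theorem 2. There are numbers $t_W\to\infty$ such that, for all large $W$, every algorithm with budget $W$ has $\Pr\{W\|X-x^*\|^2>t_W\}\ge1/3$ on some problem satisfying Assumptions 1 and 2.*

**PROOF.** Under S.1 and S.2 we have $\Lambda(\epsilon)=\epsilon^{-2}$. Theorem 1 then gives (i), because $4^K\le W<4^{K+1}$. Otherwise $\epsilon^2\Lambda(\epsilon)\to\infty$ as $\epsilon\to0$. Apply Theorem 2 with $c\Lambda(\epsilon)=W$, and take $t_W=W\epsilon^2$. □

When S.1 and S.2 hold, we therefore recommend the sample sizes (6) with $K=\lfloor\log_4W\rfloor$. These choices do not use $\sigma$, $\beta$, or $\kappa$.

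If no budget is fixed, run the algorithm with $W=4,4^2,4^3,\dots$ in turn. The total work $W_k$ through the $k$th run is at most $\frac43 4^k$. The output $\hat X_k$ of that run thus satisfies $\sup_k\mathrm E[W_k\|\hat X_k-x^*\|^2]<\infty$, which implies the conclusion of Pasupathy (2010, Theorem 5).

**Table 1.** Solver exponents for which the canonical rate is uniformly attainable under Assumptions 1 and 2.

| Problem | Typical noise | $\beta$ | Necessary and sufficient condition |
|---|---|---|---|
| SRFP | Lipschitz | 2 | $p\le2$ |
| SRFP | Jumps | 1 | $p\le2$ and $p(q-1)<q$ |
| SOP | Lipschitz gradient | 2 | $p\le2$ |
| SOP | Kinks | 1 | $p\le2$ and $p(q-3)<q$ |

## 6. Postscript

Two aspects of the formulation deserve comment: the solver's tolerance of errors, and the way work is counted.

### 6.1. Solvers That Expect Exact Values

Many solvers are analyzed only for exact function values. If such a solver works for all functions with a given Hölder bound, it can be made to tolerate errors without extra requests.

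**PROPOSITION 1.** *Suppose that $\phi(x)\ge\mu\|x-x^*\|^s$ and $\|g(x)-g(x')\|\le L\|x-x'\|^\alpha$, with $\mu$, $L$, and $\alpha\in(0,1]$ known. Take $\rho=2$. Suppose that a deterministic procedure, given exact values of any $f$ on $S$ with this Hölder bound, makes at most $B\epsilon^{-p}$ requests and minimizes $\|f\|$ (SRFP) or $f$ (SOP) over $S$ to within $\mu\epsilon^s/2$. Then Assumption 2 holds with $\kappa=\mu/4$.*

**PROOF.** Put $\eta=\kappa\epsilon^s$ and treat each coordinate of $G$ separately. At the $t$th request $x_t$, pass to the procedure the value $a_t$ obtained by projecting the answer onto
$$\bigcap_{i<t}\big[a_i-L\|x_t-x_i\|^\alpha,\ a_i+L\|x_t-x_i\|^\alpha\big].$$
Assume inductively that the earlier values obey the Hölder bound and are within $\eta$ of $G$. Then these intervals and $[G(x_t)-\eta,G(x_t)+\eta]$ meet pairwise, so they have a common point. The projection lies between the answer and that point. Both properties therefore extend to $a_t$.

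Form McShane's (1934) extension $\min_i\{a_i+L\|x-x_i\|^\alpha\}$ and truncate it to $[G(x)-\eta,G(x)+\eta]$. The resulting $f$ obeys the Hölder bound, takes the values $a_i$, and is within $\eta$ of $G$. The procedure has in effect been run on $f$. When $x^*\in S$, its output therefore has merit at most $\mu\epsilon^s/2+2\eta=\mu\epsilon^s$. □

### 6.2. The Measure of Work

Following Pasupathy (2010), we count simulation calls and ignore arithmetic. The dimension is fixed, and our constants grow at least exponentially with it. The results identify orders of growth and do not optimize constants.

Theorem 2 is a worst-case statement whose hard problems depend on $\epsilon$. It does not prevent better rates on subclasses with more structure, such as monotone problems.

## 7. An Example

The problems in Theorem 2 were built around a particular solver. The same exponents arise on the class (2), whose definition mentions no solver, and there they arise on a fixed problem. Two-sided growth conditions of this kind are familiar in global optimization (Bubeck et al. 2011).

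**THEOREM 4.** *Let $0<\alpha<s$ and $\beta\in(0,2]$. Define $p$ by (3) and $\gamma$ by (1), and put $\vartheta=\max(p,\gamma)$. There are constants $\mu,L,\sigma,c$ with the following property. For any algorithms with budgets $W=1,2,\dots$ and outputs $X^{(W)}$, some single problem with continuous $g$, satisfying (2) and Assumption 1, has*
$$\limsup_{W\to\infty}\Pr\big\{\|X^{(W)}-x^*\|>cW^{-1/\vartheta}\big\}\ge\tfrac12 .$$
*In particular, if $\vartheta>2$, then $W\|X^{(W)}-x^*\|^2$ is not $O_p(1)$ on that problem.*

**PROOF.** See the appendix. □

Theorems 1 and 4, with grid search as the solver, give the following conclusions on the class (2).

- For SRFPs with $\beta=2$, the canonical rate is attainable if and only if $\alpha\ge q/(q+2)$.
- For SOPs with $\alpha=1$, such as Lipschitz objectives with quadratic growth, $p=q$ and $\gamma=q-2\beta$. The work is of order $\epsilon^{-\max(2,q)}$, compared with $\epsilon^{-2-q}$ for standard RA with the same solver.
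- For SRFPs with $q=3$, $\beta=1$, and $\alpha=3/5$, we have $p=2$ and $\gamma=7/3$. Estimating one value costs order $\epsilon^{-2}$, and so does solving the noise-free problem. Nevertheless, the stochastic problem requires order $\epsilon^{-7/3}$ calls. Our algorithm uses order $\epsilon^{-7/3}\log(1/\epsilon)$, and standard RA order $\epsilon^{-4}$.

## 8. Summary and Concluding Remarks

Linear convergence of the solver is not needed for the canonical rate once RA may use different sample sizes at different resolutions. Under Assumptions 1 and 2, the optimal worst-case work has the order of the sum (4). Its three terms are the cost of one accurate estimate, the cost of the solver, and the cost of the noise that varies between neighboring requests.

We leave two questions open.

(i) On the class (2), when $\gamma\ge\max(2,p)$, our upper and lower bounds differ by a logarithm. The logarithm is necessary for general solvers, but it may be removable on this class.

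(ii) When S.1 or S.2 fails, our choice of $K$ for a given budget may depend on $\beta$. We do not know whether the same order can be attained without knowing $\beta$.

## Appendix

**Proof of Lemma 2.** By enlarging $C$, we may assume that $A\ge A_0$, where $A_0\ge1$ is a sufficiently large constant. Note that $2^{Jq}\asymp\epsilon^{-p}$ and $J\asymp\log(1/\epsilon)$.

*Sample sizes.* Since $2^i/(i+1)^2\ge4/9$ for integers $i\ge0$, we have $w_j2^{(J+1-j)q}\ge1/9$. By (4), the quantity rounded in (6) is at least $cM\epsilon^p\ge cA$. So the iteration is not skipped, rounding loses at most a factor of two, and
$$m_j\ge cw_j2^{-jq}M\ge cM\epsilon^p\ge cA.\tag{11}$$

*One estimate.* Suppose that an observation has mean squared error at most $\varsigma^2$, and let $1\le b\le m$. Each average in an $(m,b)$-estimate uses at least $m/(2b)$ observations. By Chebyshev's inequality, it errs by more than $t$ with probability at most $2qb\varsigma^2/(mt^2)$. The median errs by more than $t$ only if at least $b/2$ averages do. A union bound over subsets shows that this has probability at most
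$$\big(8qb\varsigma^2/(mt^2)\big)^{b/2}.\tag{12}$$

By Assumption 1 and Lemma 1, at level $j$ we may take $\varsigma^2=\epsilon^{2s}v_j$, where
$$v_0=C\epsilon^{-2},\qquad v_j=C\epsilon^{\beta-2}2^{-j\nu}\quad(1\le j\le J+1).$$
For level zero of an SOP, this uses $\mathrm E|\xi(z)-\xi(x_0)|^2\le C\epsilon^2$.

*All estimates.* Interpolation takes convex combinations of nodal values. Hence all answers are accurate if every level-$j$ estimate errs by at most $\kappa\epsilon^sw_j$. Bound (12) also applies at level $J+1$, conditionally on the past, because the replications are drawn after the request. Therefore
$$\Pr\{\text{failure}\}\le\sum_{j=0}^{J+1}2^{(j+1)q}r_j^{b_j/2},\qquad r_j=\frac{8qb_jv_j}{m_j\kappa^2w_j^2}.\tag{13}$$

We claim that
$$(j+1)2^{jq}v_jw_j^{-3}\le C\Lambda(\epsilon).\tag{14}$$
For $j=0$, this follows from $w_0\ge1/4$. For $j\ge1$, the left-hand side is at most $CJ\epsilon^{\beta-2}2^{j(q-\nu)}(J+2-j)^6$. If $\nu<q$, this is at most
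$$CJ\epsilon^{\beta-2}2^{J(q-\nu)}\le C\epsilon^{-\gamma}\log(1/\epsilon).$$
If $\nu\ge q$, it is at most $CJ^7\epsilon^{\beta-2}\le C\epsilon^{-2}$, since $\beta>0$. Now (4) gives (14).

Combining (11), (14), and $b_j\le6(j+1)$, we obtain
$$r_j\le C/A\qquad\text{for all }j.\tag{15}$$
For $A_0$ large, the levels with $b_j=6(j+1)$ thus contribute at most
$$\sum_{j\ge0}\big(2^q(C/A)^3\big)^{j+1}\le CA^{-3}$$
to (13).

*The remaining levels.* Suppose that $b_j=m_j<6(j+1)$. By (11), $j\ge1$ for $A_0$ large. If $\gamma\ge p$, then (4) and (11) give $m_j\ge cAJ$, so no such level exists. We may thus assume $\gamma<p$.

By (11), $m_j\ge cJ^{-2}2^{J-j}$. Together with $m_j<6(J+2)$, this gives $2^{J-j}\le CJ^3$. Since $\nu\le4$ and $b_j=m_j$,
$$r_j\le CJ^4v_j\le CJ^{16}\epsilon^{\beta-2}2^{-J\nu}\le CJ^{16}\epsilon^{p-\gamma}\le C\epsilon^{2\eta},\qquad\eta=(p-\gamma)/4.$$
The geometric mean of this bound and (15) gives $r_j\le CA^{-1/2}\epsilon^\eta\le\epsilon^\eta$. Also $b_j\ge cA$ by (11). These levels therefore contribute at most $C\epsilon^{c\eta A-p}$ to (13). Because $\epsilon\le1/2$, this is at most $CA^{-3}$ for $A\ge A_0$. □

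**Proof of Theorem 4.** *The functions.* Define
$$\delta_1=\tfrac12,\qquad n_l=8\lceil\delta_l^{-p/q}\rceil,\qquad h_l=\delta_l/n_l,\qquad\delta_{l+1}=h_l/2.$$
Then $n_l\ge16$, and $h_l^\alpha\asymp\delta_l^s$ by (3). Since $h_l$ decreases at least geometrically, for each fixed $a\in(0,2)$,
$$\sum_lh_l^a\min\{1,r^2/h_l^2\}\le C_ar^a\qquad(r\ge0).\tag{16}$$

Tile $\mathfrak D$ by level-$l$ cells of radius $h_l$, and let $U_1=\mathfrak D$. Given a cube $U_l$ of radius $\delta_l$, choose one of its $n_l^q$ level-$l$ cells, $Q_l$, uniformly at random. Let $U_{l+1}$ be the cube of radius $\delta_{l+1}$ concentric with $Q_l$. It is a union of level-$(l+1)$ cells because $n_{l+1}$ is even.

Let $x^*$ be the common point of the cubes $U_l$, and set
$$\phi=\sum_ld_l(1-\psi_{Q_l}),\qquad d_l=\delta_l^s-\delta_{l+1}^s .$$
Take $g=\phi e_1$ for SRFPs and $g=\phi$ for SOPs. The series converges uniformly, and $\phi(x^*)=0$.

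On $U_l\setminus U_{l+1}$ we have $\phi=\delta_{l+1}^s+d_l(1-\psi_{Q_l})$. If such a point $x$ lies in $Q_l$, then $\|x-x^*\|\le4\delta_{l+1}$. Otherwise $\phi(x)=\delta_l^s$ and $\|x-x^*\|\le2\delta_l$. So the lower bound in (2) holds with $\mu=4^{-s}$.

The function $1-\psi_{Q_l}$ and its gradient vanish at $x^*$, so it is at most $C\min\{1,\|x-x^*\|^2/h_l^2\}$. Since $d_l\le Ch_l^\alpha$, the upper bound in (2) follows from (16).

*The noise.* If $\gamma\le p$, take $\xi=0$. If $\gamma>p$, then $\beta<2$ by (1). In that case take $\xi=\sum_l\xi_{h_l}$, multiplied by $e_1$ for SRFPs. The summands are independent and use all level-$l$ cells of $\mathfrak D$, so the law of the noise does not depend on the chosen cells. Assumption 1 follows from (7) and (16).

*One scale.* Fix $l$, the cells $Q_1,\dots,Q_{l-1}$, and an algorithm with budget $W$. Let $P_0$ be the experiment in which $\psi_{Q_i}$ is replaced by zero in $\phi$ for all $i\ge l$. It does not depend on $Q_l,Q_{l+1},\dots$, and it differs from the real experiment only in the interior of $Q_l$.

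Let $t(Q)$ be the expected number of calls in the interior of a cell $Q$ under $P_0$. The average of $t(Q_l)$ over the choice of $Q_l$ is at most $W/n_l^q\le W\delta_l^p$.

If $\gamma\le p$, the two experiments agree until a call falls in the interior of $Q_l$. The laws of their outputs are then within total variation distance $t(Q_l)$.

If $\gamma>p$, write each replication as a constant plus a series in the functions $\psi_Q$ with independent normal coefficients. Let each call disclose, at every level, the coefficient of the cell whose interior contains the called point. These coefficients determine the answer. Their laws differ between the two experiments only for the cells $Q_i$, $i\ge l$, where the mean is shifted by $d_i$ and the variance is $h_i^\nu$. By the chain rule, the Kullback–Leibler divergence of $P_0$ from the real experiment is at most
$$t(Q_l)\sum_{i\ge l}\frac{d_i^2}{2h_i^\nu}\le Ct(Q_l)\sum_{i\ge l}\delta_i^{\gamma-p}\le Ct(Q_l)\delta_l^{\gamma-p}.$$
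By the inequalities of Pinsker and Jensen, the average total variation distance is at most $C(W\delta_l^\gamma)^{1/2}$.

In both cases, the average distance is at most $1/4$ for $W=W_l:=\lfloor c'\delta_l^{-\vartheta}\rfloor$, where $c'$ is a small constant.

A cube of radius $\delta_l/8$ meets at most a fraction $(1/8+2/n_l)^q\le1/4$ of the level-$l$ cells in $U_l$. Under $P_0$, the output is thus within $\delta_l/8$ of $Q_l$ with average probability at most $1/4$. In the real experiment, the average of
$$\Pr\{\|X^{(W_l)}-x^*\|>\delta_l/8\}$$
over the chosen cells is therefore at least $1/2$.

*A fixed problem.* By the reverse Fatou lemma, the limit superior of these probabilities as $l\to\infty$ has average at least $1/2$. It is therefore at least $1/2$ for some fixed sequence of cells. Since $\delta_l/8\ge cW_l^{-1/\vartheta}$ for large $l$, the theorem follows. □
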